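\documentclass[preprint]{elsarticle}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\sph}{\widehat{\mathbb C}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\rev}{rev}
\DeclareMathOperator{\alt}{alt}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newenvironment{code}{\par\upshape\begin{tabbing}
\hspace*{.3in}\=\hspace*{.3in}\=\hspace*{.3in}\=\kill}{\end{tabbing}}

\begin{document}

\begin{frontmatter}

\title{A strongly backward stable randomized eigensolver for palindromic and other structured matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

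\begin{abstract}
A randomized algorithm is given for the eigenproblem of an $n\times n$ matrix polynomial of degree $k$ in a fixed symmetry class that contains a regular polynomial. The real and complex palindromic, alternating, symmetric and Hermitian classes are covered, as are the skew-symmetric ones of even size. For every input of norm at most one, with probability $1-\delta$, the output is exactly the spectrum, with multiplicities, of a polynomial of the same class within distance $\delta$. Critical eigenvalues such as $\pm1$ are included. The algorithm uses polylogarithmic precision and $n^{\omega+\eta}k\,\mathrm{polylog}(nk/\delta)$ bit operations, where $\omega$ is the exponent of matrix multiplication and $\eta>0$ is arbitrary. The analysis also shows that every normwise backward stable unstructured solver achieves the same structured backward error, if it is run with $\mathcal O(\log(nk/\delta))$ bits on a random perturbation within the class and its output is rounded to a symmetric set.
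\end{abstract}

\end{frontmatter}

\section{Introduction}

Many polynomial eigenproblems have a symmetry that belongs to the underlying model and should survive the computation. A typical case is that of a T-palindromic polynomial $P(z)=\sum_{j=0}^kP_jz^j$, with $P_j\in\C^{n\times n}$ and $P_j^T=P_{k-j}$, whose eigenvalues come in pairs $(\lambda,1/\lambda)$ \cite{MMMM}. In the terminology of Bunch \cite{bunch}, a solver is \emph{strongly backward stable} if the computed eigenvalues are, all together, the exact eigenvalues of one nearby polynomial with the same structure. This is more than returning the right pairs. Remark \ref{example} exhibits a symmetric set whose unstructured backward error is arbitrarily small and whose structured backward error is at least $2/3$.

The usual route to this goal is a structured linearization \cite{MMMM}, followed by an iteration made of unitary congruences \cite{anti,KSW}. For odd degree, Dopico, P\'erez and Van Dooren \cite{DPV} proved that the structured backward error of suitable linearizations carries over to the polynomial. This route costs at least of the order of $n^3k^3$ operations, and we know of no bound on the number of iterations that holds for every input. If the symmetry is ignored, the backward stable method of Aurentz, Mach, Robol, Vandebril and Watkins \cite{AMRVW} takes $\mathcal O(n^3k^2)$ operations, under the customary assumption on the convergence of QZ.

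Gemignani and Noferini \cite{GN} followed another route, later extended in \cite{BN}. They pass to the Dickson basis and apply the Ehrlich-Aberth iteration, which enforces the pairing at an observed cost of $\mathcal O(n^4k+n^3k^2)$. They point out three remaining problems: choosing the starting points automatically, being efficient in both $n$ and $k$, and treating the critical eigenvalues $\pm1$ accurately.

For a single unstructured matrix, a provably fast and stable algorithm is due to Banks, Garza-Vargas, Kulkarni and Srivastava \cite{BGKS}. It rests on \emph{pseudospectral shattering}: a small random perturbation makes the eigenvalues well separated and well conditioned. Shattering has been extended to real matrices \cite{BGKSreal,JSS}, to pencils, including definite ones \cite{DDS,DDSdef}, and to deterministic perturbations \cite{colbrook}. None of these results applies to a palindromic polynomial. Its perturbation has to stay in the class, where it is correlated with itself at $z$ and $1/z$, and some classes force eigenvalues to be multiple or to sit at prescribed points.

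In this paper we obtain strong backward stability for all the classical symmetries at once, at a cost that is nearly linear in the degree. Let $\cS$ be the set of fixed points of a finite group of symmetries, in the sense of Section \ref{prelim}, and suppose that $\cS$ contains a regular polynomial. Let $P\in\cS$ have coefficients of norm at most one. Our algorithm returns points of the Riemann sphere with multiplicities, and one vector for each point. With probability $1-\theta$ there is a regular $\widehat P$ such that
\[
\widehat P\in\cS,\qquad \max_j\|\widehat P_j-P_j\|_2\le\delta,\qquad \spec\widehat P=\text{the output},
\]
and each vector is $\delta$-close to an exact eigenvector of $\widehat P$. For a fixed group, the cost is $n^{\omega+\eta}k$ bit operations times a power of $\log(nk/(\delta\theta))$; see Theorem \ref{main}. No starting points are needed, nothing is assumed about the conditioning of $P$, and critical eigenvalues are no exception. The method has three steps:
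\begin{enumerate}
\item A small random element of $\cS$ is added to $P$.
\item The eigenvalues of the sum are approximated, with no regard for the structure.
\item The approximations are rounded to an exactly symmetric set.
\end{enumerate}
Any normwise backward stable solver can be used at step 2, provided that its backward error is at most $c(\delta\theta)^3(nk)^{-38}$; see Theorem \ref{transfer}. So, with random bits available, strong backward stability reduces to ordinary backward stability at a constant multiple of $\log(nk/(\delta\theta))$ bits of precision.

The proof uses no formula for the distribution of random eigenvalues. We show that the perturbed polynomial is the centre of a \emph{complex} ball of structured polynomials, of inverse polynomial radius, on which all multiplicities are constant. From this fact alone we derive eigenvalue gaps, bounds on the unstructured pseudospectra, and the possibility of moving all the eigenvalues to prescribed symmetric positions without leaving $\cS$.

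Several ingredients are borrowed. The link between conditioning and distance to a discriminant is classical \cite{demmel,BCL}, and discriminants are also central in \cite{colbrook}. Lemma \ref{kane} adapts Kane's strong anticoncentration argument \cite{kane}. The perturbation that moves one eigenvalue is a Brauer shift \cite{BM}. Our fast version of step 2 carries over to matrix coefficients the piecewise approximation of scalar polynomials by Moroz \cite{moroz,IM}, and calls \cite{BGKS} on the pieces.

The results are complexity bounds. The exponents have not been optimized, the working precision is higher than $\log(1/\delta)$, and we report no experiments.

Section \ref{prelim} defines the symmetry classes. The ball of constant multiplicities is constructed in Section \ref{ball}, and its consequences for backward errors are drawn in Section \ref{appl}. Section \ref{comp} contains the fast solver for step 2. The complete algorithm is given in Section \ref{alg}, and open questions in Section \ref{end}.

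\section{Theoretical preliminaries on symmetries of matrix polynomials}\label{prelim}

Fix $n,k\ge1$ and put $N=nk$. Let $\cP$ be the space of polynomials $F(z)=\sum_{j=0}^kF_jz^j$ with $F_j\in\C^{n\times n}$, where $F_k$ may vanish. We write
\[
\|F\|=\max_j\|F_j\|_2,\qquad (\rev F)(z)=z^kF(1/z),\qquad(\alt F)(z)=F(-z).
\]
The Riemann sphere $\sph$ carries the geodesic distance $d$ with line element $2|dz|/(1+|z|^2)$, and the chordal distance
\[
\chi(z,z')=\sin\frac{d(z,z')}2=\frac{|z-z'|}{\sqrt{(1+|z|^2)(1+|z'|^2)}}.
\]
It follows that
\begin{equation}\label{metric}
\frac{2|z-z'|}{1+R^2}\le d(z,z')\le2|z-z'|\qquad\text{if }|z|,|z'|\le R.
\end{equation}
The normalized value of $F$ is $F[z]=F(z)$ for $|z|\le1$, and $F[z]=(\rev F)(1/z)$ for $|z|>1$, including $z=\infty$. For a unit vector $x$,
\begin{equation}\label{lip}
\|F[z]\|_2\le(k+1)\|F\|,\qquad \bigl|\,\|F[z]x\|-\|F[z']x\|\,\bigr|\le k^2\|F\|\,d(z,z').
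\end{equation}
The second bound is obtained by differentiating in each closed hemisphere. We call $F$ \emph{regular} if $\det F\not\equiv0$. Its spectrum $\spec F$ is then the set of $z\in\sph$ where $F[z]$ is singular, and the algebraic multiplicities add up to $N$ \cite{GLR}.

Choose, once and for all, either $\cM=\rev$ and $\mu(z)=1/z$, or $\cM=\alt$ and $\mu(z)=-z$. In both cases $\mu$ is the rotation of the sphere by $\pi$ about the axis through its two fixed points. A \emph{symmetry} is a map $g:\cP\to\cP$ that applies any subset of the three operations
\[
\cM,\qquad\text{transposing the coefficients},\qquad\text{conjugating the coefficients},
\]
and then $F\mapsto UFV$ with constant unitary matrices $U,V$. Symmetries are real-linear isometries and form a group. Each of them acts on $\sph$ by an isometry $z\mapsto gz$, namely $z$, $\mu(z)$, $\bar z$ or $\mu(\bar z)$, according to whether $\cM$ and conjugation are used. We have
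\begin{equation}\label{equiv}
|\det\,(gF)[gz]|=|\det F[z]|.
\end{equation}
Thus $g$ carries $\spec F$ to $\spec gF$ and preserves multiplicities.

Let $G$ be a finite group of symmetries. Its \emph{class} and the projection onto it are
\[
\cS=\{F\in\cP: gF=F\text{ for all }g\in G\},\qquad \Pi F=\frac1{|G|}\sum_{g\in G}gF.
\]
Clearly $\|\Pi F\|\le\|F\|$. \emph{We assume throughout that $\cS$ contains a regular polynomial.} In the examples below $\star\in\{T,H\}$, and $J$ is the standard symplectic matrix.
\begin{center}
\begin{tabular}{ll}
class & $G$ is generated by\\ \hline
$\star$-palindromic, $\star$-antipalindromic & $F\mapsto\pm(\rev F)^\star$\\
$\star$-even, $\star$-odd & $F\mapsto\pm(\alt F)^\star$\\
(skew-)symmetric, (skew-)Hermitian & $F\mapsto\pm F^\star$\\
Hamiltonian, skew-Hamiltonian coefficients & $F\mapsto\pm JF^TJ$\\
purely palindromic & $F\mapsto\rev F$
\end{tabular}
\end{center}
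The real versions are obtained by adding conjugation to the generators. Each of these classes contains a scalar polynomial times $I$ or $J$ that is regular, except for the skew-symmetric polynomials of odd size, which are all singular.

Let $G_0$ be the subgroup of the complex-linear elements of $G$. Its class $\cS_0\supseteq\cS$ is a complex vector space. If some element of $G_0$ acts on $\sph$ as $\mu$, the two fixed points of $\mu$ are called \emph{critical}, and $\Phi$ denotes the set of them. Otherwise we put $\Phi=\emptyset$ and $d(z,\Phi)=1$. For T-palindromic polynomials $\Phi=\{\pm1\}$.

\begin{lemma}\label{realform}
Every $E\in\cS_0$ equals $E_1+iE_2$ with $E_1,E_2\in\cS$ and $\|E_1\|,\|E_2\|\le\|E\|$.
\end{lemma}
\emph{Proof.} If $G=G_0$, take $E_2=0$. Otherwise $G_0$ has index two. Choose $g\in G\setminus G_0$ and take $E_1=(E+gE)/2$ and $E_2=(E-gE)/(2i)$. $\Box$

\medskip
For symmetric and skew-symmetric matrices it is known that the structured and unstructured distances to singularity coincide \cite{rump}. We need a version of this fact for values of polynomials.

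\begin{lemma}\label{interp}
Let $Q\in\cS_0$ and $z_0\in\sph$. Let $Q[z_0]=\sum_i\sigma_iu_iv_i^H$ be a singular value decomposition, let $\sigma>0$ be one of the $\sigma_i$, and put $S=\sum_{\sigma_i=\sigma}\sigma u_iv_i^H$. Then there is $E\in\cS_0$ with $E[z_0]=-S$ and
\[
\|E\|\le\frac{\pi\sigma}{d(z_0,\Phi)}\quad\text{if }z_0\notin\Phi,\qquad\|E\|\le\sigma\quad\text{if }z_0\in\Phi.
\]
\end{lemma}
\emph{Proof.} Let $H$ be the stabilizer of $z_0$ in $G_0$. For $g\in H$ and $F\in\cP$ we have $(gF)[z_0]=g_*(F[z_0])$, where $g_*(A)$ is $\pm UAV$ or $\pm UA^TV$. The matrix $S$ is determined by $Q[z_0]$ and $\sigma$ in a way that commutes with such maps. Since $g_*$ fixes $Q[z_0]$, it fixes $S$.

We choose a scalar polynomial $q$ of degree at most $k$ with $q[z_0]=1$. If $H=G_0$, take $q=1$ or $q=z^k$. Otherwise $H$ has index two and $\mu(z_0)\ne z_0$, and we also require $q[\mu(z_0)]=0$. For $|z_0|\le1$, write $\mu(z_0)=a/b$ with $|a|^2+|b|^2=1$ and take $q(z)=(bz-a)/(bz_0-a)$. For $|z_0|>1$, do the same for the reciprocal points and reverse the result. In both cases
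\[
\|q\|\le\frac1{\chi(z_0,\mu(z_0))}=\frac1{\sin d(z_0,\Phi)}\le\frac{\pi}{2d(z_0,\Phi)}.
\]
Now put $E=-|H|^{-1}\sum_{g\in G_0}g(qS)$, which lies in $\cS_0$. A term with $g\in H$ has the value $S$ at $z_0$. A term with $g\notin H$ is $\cM q$ times a constant matrix, and vanishes at $z_0$. Hence $E[z_0]=-S$ and $\|E\|\le[G_0:H]\,\|q\|\sigma$. $\Box$

\section{Persistence of multiplicities after a random structured perturbation}\label{ball}

Our only probabilistic tool says that a random \emph{real} point is far from all the \emph{complex} zeros of a polynomial. The bound depends on the degree and not on the coefficients. The comparison of successive derivatives used in the proof comes from \cite{kane}.

\begin{lemma}\label{kane}
Let $f$ be a nonzero polynomial of degree at most $D$ on $\C^p$, let $x$ be uniformly distributed in $[-a,a]^p$, and let $K>0$. With probability at least $1-2pD^3/(aK)$ we have $f(x+h)\ne0$ for all $h\in\C^p$ with $\|h\|_\infty\le1/(2pK)$.
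\end{lemma}
\emph{Proof.} Let $\varphi$ be a scalar polynomial of degree at most $D$ in one variable. If $|\varphi'(t)|>K|\varphi(t)|$, then $t$ is within $D/K$ of a root. The real points with this property therefore have measure at most $2D^2/K$.

Next let $v$ be a vector polynomial of degree at most $D$, and let $B$ be the set of real $t$ with $\|v'(t)\|>K\|v(t)\|$. Put $\varphi=\xi^Hv$, where $\xi$ is a standard complex Gaussian vector. Fix $t\in B$ with $v(t)\ne0$; this excludes finitely many points. The random variables $|\varphi'(t)|/\|v'(t)\|$ and $|\varphi(t)|/\|v(t)\|$ are exchangeable, because two unit vectors can be swapped, up to phases, by a unitary matrix. They are almost surely nonzero. Thus $|\varphi'(t)|>K|\varphi(t)|$ with probability at least $1/2$. By Fubini's theorem, $B$ has measure at most $4D^2/K$.

Let $\nabla^jf$ be the vector of the $p^j$ partial derivatives of order $j$. Apply the last bound in each coordinate. With probability at least $1-2pD^3/(aK)$,
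\[
\|\partial_i\nabla^jf(x)\|\le K\|\nabla^jf(x)\|\qquad(1\le i\le p,\ 0\le j<D).
\]
Then $\|\nabla^jf(x)\|\le(\sqrt pK)^j|f(x)|$ for all $j$. Since $\sqrt pK\|h\|_2\le1/2$, Taylor's formula gives $|f(x+h)-f(x)|\le(e^{1/2}-1)|f(x)|$. Finally, $f(x)\ne0$ almost surely. $\Box$

\medskip
The discriminant of $\det F$ vanishes identically on some classes, so we build a substitute $f=f_1f_2f_3$ on $\cS_0$. It is used in the analysis only.

Let $r$ be the largest number of distinct eigenvalues of a regular element of $\cS_0$. For $F\in\cP$ consider the binary form $\varphi(x,y)=\det\sum_jF_jx^jy^{k-j}$, and the linear map
\[
(\alpha,\beta)\mapsto\alpha\,\partial_x\varphi+\beta\,\partial_y\varphi
\]
on pairs of binary forms of degree $N-1$. If $F$ is singular, this map is zero. If $F$ is regular with $s$ distinct eigenvalues, the greatest common divisor of $\partial_x\varphi$ and $\partial_y\varphi$ has degree $N-s$. The two quotients are coprime forms of degree $s-1$, so their ideal contains every form of degree $N+s-2\ge2s-2$. The rank of the map is therefore $N+s-1$. We let $f_1$ be a minor of order $N+r-1$ of its matrix that does not vanish identically on $\cS_0$. If $F\in\cS_0$ and $f_1(F)\ne0$, then $F$ is regular and has exactly $r$ distinct eigenvalues.

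Next, choose equally spaced points $\xi_1,\xi_2,\xi_3$ on the unit circle that avoid the spectrum of some regular element of $\cS_0$, and put $f_2(F)=\prod_l\det F[\xi_l]$.

Finally, for each $z\in\Phi$ choose a minor of $F[z]$ of the largest possible order that does not vanish identically on $\cS_0$. Let $f_3$ be the product of these minors, where empty minors and empty products equal one.

The polynomial $f$ is nonzero on $\cS_0$, and its degree is at most $n(2N-1)+5n\le6N^2$. For $0<\rho\le1$ we say that $Q\in\cS_0$ is \emph{$\rho$-generic} if $\|Q\|\le2$ and $f$ has no zero in the ball
\[
B(Q,\rho)=\{F\in\cS_0:\|F-Q\|\le\rho\}.
\]

\begin{proposition}\label{generic}
Let $P\in\cS$ with $\|P\|\le1$, and let $\delta,\theta\in(0,1/2]$. Let the real and imaginary parts of the entries of the coefficients of $X\in\cP$ be independent and uniform in $[-\delta/(4n),\delta/(4n)]$. Put
\begin{equation}\label{Qrho}
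Q=P+\Pi X,\qquad\rho=2^{-18}\delta\theta N^{-11}.
\end{equation}
Then $Q\in\cS$ and $\|Q-P\|\le\delta/2$. With probability at least $1-\theta/2$, the polynomial $Q$ is $\rho$-generic.
\end{proposition}
\emph{Proof.} Put $a=\delta/(4n)$. Then $\|X\|\le\sqrt2na\le\delta/2$. Identify $\cP$ with $\mathbb R^p$, where $p=2n^2(k+1)\le4N^2$. The real-linear map $\Pi:\mathbb R^p\to\cS$ extends to a complex-linear map $\Pi_\C:\C^p\to\cS_0$. By Lemma \ref{realform}, every $E\in\cS_0$ is of the form $\Pi_\C h$ with $\|h\|_\infty\le2\|E\|$. In particular, $x\mapsto f(P+\Pi_\C x)$ is a nonzero polynomial on $\C^p$.

Apply Lemma \ref{kane} to this polynomial, with $D=6N^2$ and $K=4pD^3/(a\theta)$. With probability at least $1-\theta/2$, we have $f(Q+E)\ne0$ for all $E\in\cS_0$ of norm at most
\[
\frac1{4pK}=\frac{\delta\theta}{64np^2D^3}\ge\rho.\qquad\Box
\]

\begin{lemma}\label{branches}
Let $Q$ be $\rho$-generic. There are holomorphic maps $\lambda_1,\dots,\lambda_r$ from $B(Q,\rho)$ to $\sph\setminus\{\xi_1,\xi_2,\xi_3\}$ and integers $m_1,\dots,m_r$ such that, for every $F\in B(Q,\rho)$, the distinct eigenvalues of $F$ are the $\lambda_i(F)$, with multiplicities $m_i$.
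\end{lemma}
\emph{Proof.} Under a small perturbation of $F$, each of its $r$ distinct eigenvalues gives rise to a cluster of the same total multiplicity. Within $\cS_0$ no cluster can split, because $r$ is maximal. The single point of a cluster is its mean in a local coordinate, which is holomorphic by the argument principle. These local branches extend to the whole ball, which is simply connected. They omit the $\xi_l$ because $f_2\ne0$. $\Box$

\section{Application to structured backward errors}\label{appl}

For a $\rho$-generic $Q$ we write
\[
\lambda_i=\lambda_i(Q),\qquad\Lambda=\spec Q,\qquad\gamma=\frac\rho{4Nk}.
\]

\subsection{Moving the eigenvalues inside the class}

The first result shows that, near a generic polynomial, symmetry is the only constraint on the position of the eigenvalues. We prove it by a penalization argument in the manner of Ekeland \cite{ekeland}.

\begin{proposition}\label{move}
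Let $Q\in\cS$ be $\rho$-generic and let $0\le\tau<\gamma$. Let $t_1,\dots,t_r\in\sph$ satisfy $d(t_i,\lambda_i)\le\tau$. Suppose that $t_j=gt_i$ whenever $g\in G$ and $\lambda_j=g\lambda_i$. Then there is $\widehat P\in\cS$ with $\|\widehat P-Q\|\le4Nk\tau$ and $\lambda_i(\widehat P)=t_i$ for all $i$.
\end{proposition}
\emph{Proof.} On the compact convex set $B=B(Q,\rho)\cap\cS$ define
\[
\Delta(F)=\max_id(\lambda_i(F),t_i),\qquad\Psi(F)=\|F-Q\|+4Nk\Delta(F).
\]
Let $F$ minimize $\Psi$. Then $\Psi(F)\le\Psi(Q)\le4Nk\tau<\rho$. Thus $F$ is interior to $B$ in $\cS$, and $\Delta(F)\le\tau$ and $\|F\|\le3$. It suffices to show that $\Delta(F)=0$, so suppose that $\Delta(F)>0$.

Let $c_i(s)$, $0\le s\le1$, be the shortest geodesic from $\lambda_i(F)$ to $t_i$, traversed at constant speed. The speed is at most $\Delta(F)$. Each $g\in G$ permutes the eigenvalues of every element of $B$. By continuity, the permutation of the indices is the same throughout $B$. Hence $g$ permutes the geodesics $c_i$, and it preserves the $m_i$. It follows that the function
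\[
u(z)=\frac d{ds}\Big|_{s=0}\sum_im_i\log\chi(z,c_i(s)),\qquad z\notin\spec F,
\]
satisfies $u(gz)=u(z)$. For an arbitrary $E\in\cP$, put
\[
u_E(z)=\frac d{ds}\Big|_{s=0}\log|\det\,(F+sE)[z]|=\re\trace\bigl(F[z]^{-1}E[z]\bigr).
\]
This is real-linear in $E$, and \eqref{equiv} gives $u_{gE}(gz)=u_E(z)$.

We first produce $u$ by an unstructured direction. Suppose that $\lambda=\lambda_i(F)$ has $|\lambda|\le1$. Let $x$ be a unit eigenvector, and let $w=c_i'(0)$ in the coordinate $z$. Then $|w|\le\Delta(F)$. Define
\[
E_i(z)=-m_iw\,\frac{F(z)xx^H}{z-\lambda}.
\]
This is a polynomial, because $F(\lambda)x=0$. The coefficient of $z^j$ in $F(z)x/(z-\lambda)$ is $\sum_{l>j}\lambda^{l-j-1}F_lx$, so $\|E_i\|\le3km_i\Delta(F)$. Moreover,
\[
u_{E_i}(z)=-\re\frac{m_iw}{z-\lambda},
\]
which differs by a constant from the $i$th term of $u$. If $|\lambda|>1$, apply this construction to $\rev F$ and $1/c_i$ and reverse the result. The same two conclusions hold.

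Now let $E=\Pi\sum_iE_i$. Then $E\in\cS$ and $\|E\|\le3Nk\Delta(F)$. Since $u$ is invariant under $G$, the difference $u_E-u$ is still constant. On the other hand, $F+sE\in B$ for small real $s$. By Lemma \ref{branches}, $|\det\,(F+sE)[z]|$ is the product of $\prod_i\chi(z,\lambda_i(F+sE))^{m_i}$, a factor independent of $z$, and a factor independent of $s$. Therefore
\[
u_E(z)=\mathrm{const}+\frac d{ds}\Big|_{s=0}\sum_im_i\log\chi(z,\lambda_i(F+sE)).
\]
Comparing the singular parts of $u_E$ and $u$ at $\lambda_i(F)$, we see that the curves $\lambda_i(F+sE)$ and $c_i(s)$ have the same velocity at $s=0$. Hence $\Delta(F+sE)\le(1-s)\Delta(F)+o(s)$ for $s>0$, and
\[
\Psi(F+sE)\le\Psi(F)+3Nk\Delta(F)s-4Nk\Delta(F)s+o(s).
\]
This contradicts the minimality of $F$. $\Box$

\subsection{Gaps and unstructured pseudospectra}

Genericity was defined in terms of structured perturbations. We now show that it also controls arbitrary ones, such as the rounding errors of an unstructured solver. Together with Proposition \ref{generic}, this is a shattering theorem for all our classes.

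We use a standard consequence of the Schwarz-Pick lemma \cite[Ch.~1]{ahlfors}. The hyperbolic metric of $\sph\setminus\{\xi_1,\xi_2,\xi_3\}$ dominates a multiple of the spherical metric. Hence every holomorphic map $h$ from the unit disc to this domain satisfies
\begin{equation}\label{pick}
d(h(\zeta),h(0))\le C_0|\zeta|.
\end{equation}
The constant $C_0$ is absolute, since equally spaced triples differ by a rotation. We may take $C_0\ge\pi$.

\begin{proposition}\label{shatter}
There are absolute constants $c_1,c_2\in(0,1]$ such that the following hold for every $\rho$-generic $Q\in\cS_0$.
\begin{enumerate}
\item[(i)] Distinct eigenvalues are at distance at least $\gamma$.
\item[(ii)] $\smin(Q[z])\ge c_1\rho\,d(z,\Phi)\,d(z,\Lambda)$ for all $z\in\sph$.
\item[(iii)] If $0<\tau\le1/k$ and $d(z,\Lambda)\ge\tau$, then $\smin(Q[z])\ge c_2\rho\tau^2$.
\item[(iv)] If $\lambda\in\Lambda$, every nonzero singular value of $Q[\lambda]$ is at least $\rho\gamma/(2\pi)$.
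\end{enumerate}
\end{proposition}
\emph{Proof.} (i) Suppose that $\tau=d(\lambda_1,\lambda_2)<\gamma$. We apply Proposition \ref{move} with $G_0$ in place of $G$, and with targets chosen as follows. Eigenvalues that are not mentioned are their own targets.
\begin{itemize}
\item If $\Phi=\emptyset$, send $\lambda_1$ to $\lambda_2$.
\item If $\Phi\ne\emptyset$ and $\lambda_2=\mu(\lambda_1)$, send both to the nearest critical point.
\item Otherwise, we may assume that $\lambda_1\notin\Phi$, since the critical points are antipodal. Send $\lambda_1$ to $\lambda_2$ and $\mu(\lambda_1)$ to $\mu(\lambda_2)$.
\end{itemize}
In each case the hypotheses hold and $t_1=t_2$. We obtain $\widehat P\in B(Q,\rho)$ with $\lambda_1(\widehat P)=\lambda_2(\widehat P)$, contrary to Lemma \ref{branches}.

(ii) Let $z\notin\Phi\cup\Lambda$, and let $E$ be given by Lemma \ref{interp} for $\sigma=\smin(Q[z])$. Then $(Q+E)[z]$ is singular. Put $\kappa=\|E\|/\rho$. If $\kappa<1$, one of the maps $\zeta\mapsto\lambda_i(Q+\zeta E/\kappa)$, defined for $|\zeta|<1$, takes the value $z$ at $\zeta=\kappa$. Then $d(z,\Lambda)\le C_0\kappa$ by \eqref{pick}. If $\kappa\ge1$, the same inequality is trivial. Since $\kappa\le\pi\sigma/(\rho\,d(z,\Phi))$, the claim holds with $c_1=1/(\pi C_0)$.

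(iii) If $d(z,\Phi)\ge\tau/4$, use (ii). Otherwise $z$ lies in the spherical cap of radius $\tau/4$ about a critical point. After a reversal if necessary, this point is in the closed unit disc. The cap is at distance at least $\tau/2$ from $\Lambda$, so (ii) gives $\smin(Q[z'])\ge c_1\rho\tau^2/8$ on its boundary. In the cap we have $|z'|\le1+1/k$, and hence
\[
\smin(Q[z'])\le\smin(Q(z'))\le e\,\smin(Q[z']).
\]
The maximum principle for $\|Q(z')^{-1}\|_2$ proves the claim with $c_2=c_1/(8e)$.

(iv) Let $\sigma>0$ be a singular value of $Q[\lambda]$, and let $E$ be given by Lemma \ref{interp}. Then $(Q+sE)[\lambda]$ is singular for $0\le s\le1$, and its rank drops at $s=1$.

If $\lambda\in\Phi$, this implies $f_3(Q+E)=0$. Hence $\sigma\ge\|E\|>\rho$.

Let $\lambda=\lambda_i\notin\Phi$. By (ii), the inverse of $Q$ has a simple pole at $\lambda$. All partial multiplicities are therefore one, and $\dim\ker Q[\lambda]=m_i$. Suppose that $\|E\|\le\rho$. Then $\lambda_i(Q+sE)=\lambda$ for $0\le s\le1$, by continuity. The geometric multiplicity of $\lambda$ for $Q+E$ would exceed its algebraic multiplicity $m_i$, which is impossible. Thus $\rho<\|E\|\le\pi\sigma/d(\lambda,\Phi)$. Finally $d(\lambda,\Phi)\ge\gamma/2$. This is clear if $\Phi=\emptyset$, and otherwise it follows from (i), applied to $\lambda$ and $\mu(\lambda)$. $\Box$

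\subsection{From ordinary to strong backward stability}

Let $Q\in\cS$ be $\rho$-generic, let $0<\tau\le\gamma/20$, and consider points within distance $\tau$ of $\Lambda$. Two of them are at most $2\tau$ apart if they approximate the same eigenvalue, and at least $18\tau$ apart otherwise. By \emph{grouping} such points we mean partitioning them with the threshold $10\tau$. This test is insensitive to rounding. For $M$ points it takes $\mathcal O(M\log M)$ operations, by sorting them into a grid of mesh $\tau$.

The next function receives one approximation $z_i$ of each $\lambda_i$, with $d(z_i,\lambda_i)\le\tau$. A \emph{rational} point is an element of $\mathbb Q(i)\cup\{\infty\}$.

\begin{code}
{\bf function symmetrize}\\
{\bf Input:} $z_1,\dots,z_r\in\sph$, $\tau$\\
{\bf Output:} rational points $t_1,\dots,t_r$\\
\> for all $g\in G$ and all $i$, find the index $g(i)$ with $d(gz_i,z_{g(i)})\le10\tau$;\\
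\> for one index $i$ in each orbit\\
\> \> $\Gamma=\{z: gz=z\text{ for all }g\text{ with }g(i)=i\}$;\\
\> \> choose a rational $t_i\in\Gamma$ with $d(t_i,z_i)\le2\tau$;\\
\> \> $t_{g(i)}=gt_i$ for all $g\in G$;\\
\> end
\end{code}

\begin{lemma}\label{sym}
Under these assumptions $d(t_i,\lambda_i)\le3\tau$ for all $i$. There is a regular $\widehat P\in\cS$ with $\|\widehat P-Q\|\le12Nk\tau\le\rho/2$ whose eigenvalues are exactly $t_1,\dots,t_r$, with multiplicities $m_1,\dots,m_r$.
\end{lemma}
\emph{Proof.} The first loop finds the indices with $g\lambda_i=\lambda_{g(i)}$. The set $\Gamma$ contains $\lambda_i$. It is the whole sphere, the extended real or imaginary axis, the unit circle, or the pair of fixed points of $\mu$. In each case a suitable $t_i$ with $\mathcal O(\log(1/\tau))$ bits is readily found; on the unit circle use $\pm(1+is)/(1-is)$ with rational $s\in[-1,1]$. The assignment $t_{g(i)}=gt_i$ is consistent because $t_i\in\Gamma$, and it is carried out exactly. Since $G$ acts by isometries, $d(t_j,\lambda_j)\le3\tau$ for all $j$. Now apply Proposition \ref{move}. $\Box$

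\begin{theorem}\label{transfer}
Let $\cS$ be the class of a finite group of symmetries, and suppose that it contains a regular polynomial. Let $P\in\cS$ with $\|P\|\le1$, let $\delta,\theta\in(0,1/2]$, and let $Q$ and $\rho$ be as in \eqref{Qrho}. There is an absolute constant $c>0$ such that, with probability at least $1-\theta/2$, the following holds for every $\widetilde Q\in\cP$, structured or not, with
\[
\|\widetilde Q-Q\|\le\varepsilon=c\,(\delta\theta)^3N^{-38}.
\]
The polynomial $\widetilde Q$ is regular. Group its $N$ eigenvalues with $\tau=\gamma/20$, and apply {\bf symmetrize} to one point of each group. The resulting points, with the sizes of the groups as multiplicities, are exactly the spectrum of a regular $\widehat P\in\cS$ with $\|\widehat P-P\|\le\delta$.
\end{theorem}
\emph{Proof.} By Proposition \ref{generic} we may assume that $Q$ is $\rho$-generic. We have $\rho\tau^2/(k+1)\ge\rho^3/(12800N^5)$. For small $c$ it follows that $(k+1)\varepsilon<c_2\rho\tau^2$. By \eqref{lip} and Proposition \ref{shatter}(iii), the matrix $(Q+s(\widetilde Q-Q))[z]$ is nonsingular whenever $0\le s\le1$ and $d(z,\Lambda)\ge\tau$. Hence $\widetilde Q$ is regular, and exactly $m_i$ of its eigenvalues lie within distance $\tau$ of $\lambda_i$. Lemma \ref{sym} gives $\widehat P$, with $\|\widehat P-P\|\le\rho/2+\delta/2\le\delta$. $\Box$

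\medskip
The theorem applies, for example, to QZ on a companion linearization \cite{VDD} and to the method of \cite{AMRVW}, whenever they converge. They need $3\log_2(1/(\delta\theta))+\mathcal O(\log N)$ bits. The error made in rounding $Q$ is absorbed in $\widetilde Q$, so only that many bits of $X$ have to be drawn.

\begin{remark}\label{example}
\rm Symmetry of the output does not replace the random perturbation. The polynomial $P(z)=(z^2+1)I_2$ is real and T-palindromic. For $a>1$, the set $\{\pm ia,\pm i/a\}$ is invariant under inversion and conjugation. It is the spectrum of $\diag(z^2+a^2,z^2+a^{-2})$, which tends to $P$ as $a\to1$.

Now let $\widehat P$ be real and T-palindromic, with $\|\widehat P-P\|<2/3$. On the unit circle $z^{-1}\widehat P(z)$ is Hermitian. It is positive definite at $1$ and negative definite at $-1$. Each half circle therefore contains two eigenvalues of $\widehat P$, and all four eigenvalues are unimodular. So the structured backward error of $\{\pm ia,\pm i/a\}$ is at least $2/3$ for every $a>1$.
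\end{remark}

\section{Computing the eigenvalues of the perturbed polynomial}\label{comp}

We now give a solver for step 2 whose cost is nearly linear in $k$. Fix $0<\eta\le1$. Implied constants may depend on $\eta$, and $\mathrm{polylog}(x)$ stands for an absolute power of $\log x$. Matrices of order $\nu$ can be multiplied in a normwise stable way in $\mathcal O(\nu^{\omega+\eta})$ operations \cite{DDHK}. Within the same bound they can be inverted, losing a number of bits that is polylogarithmic in $\nu$ and the condition number \cite{DDH}.

We use Theorem 1.6 of \cite{BGKS} in the following form. Let $C$ be a matrix of order $\nu\ge28$ with $\|C\|_2\le1$, and let $0<\beta_0<1$. With probability at least $1/2$, a randomized algorithm returns an invertible $Z$ and a diagonal $D$ such that
\begin{equation}\label{eig}
\|C-ZDZ^{-1}\|_2\le\beta_0,\qquad\|Z\|_2\|Z^{-1}\|_2\le32\nu^{5/2}/\beta_0.
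\end{equation}
It takes $\mathcal O(\nu^{\omega+\eta}\log^2(\nu/\beta_0))$ operations with $\mathcal O(\log^4(\nu/\beta_0)\log\nu)$ bits.

We need to recognize successful runs. Let $\beta_0\le1/(10\nu)$, compute an approximate inverse $W$ of $Z$, and accept the run if
\begin{gather*}
\|Z\|_F\|W\|_F\le64\nu^{7/2}/\beta_0,\qquad\|D\|_2\le2,\\
\|I-ZW\|_F\le\beta_0,\qquad\|C-ZDW\|_F\le2\nu\beta_0.
\end{gather*}
Given the first two conditions, polylogarithmic precision suffices to evaluate the last two norms with error $\beta_0/2$. With such precision, every run that satisfies \eqref{eig} is accepted. Conversely, $ZDZ^{-1}=ZDW(ZW)^{-1}$ shows that an accepted run has $\|C-ZDZ^{-1}\|_2\le11\nu\beta_0$. By scaling and repetition, we can thus diagonalize any $C$ of order $\nu\ge28$ with backward error $\beta<1/2$ and failure probability $\theta'$, in
\begin{equation}\label{eigcost}
\nu^{\omega+\eta}\,\mathrm{polylog}\bigl(\nu(1+\|C\|_2)/(\beta\theta')\bigr)
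\end{equation}
bit operations.

\begin{proposition}\label{fast}
Let $Q$ be $\rho$-generic with $\rho\le1/100$, let $0<\tau\le\gamma/20$, and let $0<\theta\le1/2$. With probability at least $1-\theta/2$, one can compute the multiplicities $m_i$, points $z_i$ and nonzero vectors $x_i$, $1\le i\le r$, such that
\[
d(z_i,\lambda_i)\le\tau,\qquad\|Q[z_i]x_i\|\le\tau\|x_i\|.
\]
The cost is $n^{\omega+\eta}k\,\mathrm{polylog}(1/(\tau\theta))$ bit operations.
\end{proposition}
\emph{Proof.} We use only parts (i) and (iii) of Proposition \ref{shatter}, which are invariant under reversal. It is therefore enough to find the eigenvalues in the closed unit disc, repeat the computation for $\rev Q$, and remove duplicates by grouping. Put $b=c_2\rho\tau^2\le\tau$, and let $L\ge28$ be the least integer with $100k4^{-L}\le b$. Since $\tau\le\rho/(80Nk)$, we have $\log_4N\le L=\mathcal O(\log(1/\tau))$.

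\emph{The covering.} Following \cite{moroz}, we use discs that shrink towards the unit circle. Put
\[
h_\ell=(1+1/k)(15/16)^\ell,\qquad R_\ell=1+1/k-h_\ell,
\]
for the $\mathcal O(\log(k+1))$ indices $\ell\ge0$ with $h_\ell\ge1/k$. Let $M_\ell$ be the power of two in $[64/h_\ell,128/h_\ell)$. For $0\le a<M_\ell$ define the \emph{chart}
\[
z(u)=e^{2\pi ia/M_\ell}(R_\ell+h_\ell u/4).
\]
There are $\sum_\ell M_\ell\le2048k$ charts. A point with $|z|\le1$ satisfies $R_\ell\le|z|<R_\ell+h_\ell/16$ for some $\ell$. Its distance to the centre of one of the charts is then at most $h_\ell/16+\pi/M_\ell<h_\ell/8$. So it equals $z(u)$ with $|u|<1/2$.

\emph{The local polynomials.} In a fixed chart, let $Y(u)=Q(z(u))=\sum_pY_pu^p$. For $|u|\le4$ we have $|z(u)|\le1+1/k$, so $\|Y(u)\|_2\le2e(k+1)\le11k$. Cauchy's estimate gives $\|Y_p\|_2\le11k4^{-p}$. Explicitly,
\[
Y_p=\sum_{j=p}^kw_{jp}Q_je^{2\pi ija/M_\ell},\qquad w_{jp}=\binom jpR_\ell^{j-p}(h_\ell/4)^p\in[0,e].
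\]
The weights follow from $w_{j+1,p}=R_\ell w_{jp}+(h_\ell/4)w_{j,p-1}$. For fixed $\ell$ and $p$, add up the terms whose indices $j$ agree modulo $M_\ell$. One FFT of length $M_\ell$ per matrix entry then gives $Y_p$ for all $a$. The FFT is normwise stable \cite[Ch.~24]{higham}. With $\mathcal O(L)$ bits and $\mathcal O(n^2kL\log^2(k+1))$ operations in total, we obtain in every chart matrices $T_p$, $p<L$, with $\|T_p-Y_p\|_2\le4^{-L}/L$. Define
\[
T(u)=\sum_{p<L}T_pu^p+4^{-L}u^LI.
\]
Then
\begin{equation}\label{local}
\|T(u)-Y(u)\|_2\le17k4^{-L}\quad(|u|\le1),\qquad\sum_{p<L}\|T_p\|_2+4^{-L}\le16k.
\end{equation}

\emph{The local eigenproblems.} Let $C$ be the block companion matrix of the monic polynomial $4^LT$. It has order $nL$ and norm at most $1+16k4^L$. For $v=(v_0,\dots,v_{L-1})$, it acts by
\[
(Cv)_p=v_{p+1}\quad(p<L-1),\qquad(Cv)_{L-1}=-4^L\sum_{p<L}T_pv_p.
\]
Put $\beta=4^{-L}/L^2$. We compute $Z$ and $D$ with $ZDZ^{-1}=C+C'$ and $\|C'\|_2\le\beta$, allowing the failure probability $2^{-13}\theta/k$ in each chart. For $Q$ and $\rev Q$ together, the failure probability is at most $\theta/2$. By \eqref{eigcost}, the total cost is as claimed.

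Suppose that $|u|\le1$, $\|v\|=1$, and $y=Cv-uv$ has norm at most $\beta$. Then $\|v_p-u^pv_0\|\le p\beta$. Some block of $v$ has norm at least $1/\sqrt L$, so $\|v_0\|\ge1/(2\sqrt L)$. Moreover,
\[
T(u)v_0=\sum_{p<L}T_p(u^pv_0-v_p)+4^{-L}u\,(u^{L-1}v_0-v_{L-1})-4^{-L}y_{L-1},
\]
and this vector has norm at most $16kL\beta$. With \eqref{local} we get
\begin{equation}\label{res}
\|Y(u)v_0\|\le49k4^{-L}\|v_0\|\le\frac b2\|v_0\|.
\end{equation}
Now $Y(u)$ is $Q[z(u)]$ times a scalar of modulus at least one. By Proposition \ref{shatter}(iii), the inequality \eqref{res} forces $d(z(u),\Lambda)<\tau$. This argument applies to every eigenpair $(u,v)$ of $C+sC'$ with $|u|\le1$ and $0\le s\le1$. In particular, every computed eigenvalue with $|u|\le1$ gives a point within distance $\tau$ of $\Lambda$, and a vector with relative residual at most $b/2$. After rounding both to $\mathcal O(L)$ bits, the relative residual is still less than $b$. The point is therefore still within distance $\tau$ of the same eigenvalue.

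\emph{Counting.} By \eqref{metric} with $R=3$, if $|u|\le1$ and $d(z(u),z(u'))\le\tau$, then $|u-u'|\le20k\tau\le1/400$. Suppose that $\lambda_i=z(u_i)$ with $|u_i|\le0.7$. The cap of radius $\tau$ about $\lambda_i$ corresponds to a disc $\Omega$ inside $|u|<3/4$. On $\partial\Omega$ we have $d(z(u),\Lambda)=\tau$, and so $\smin(Y(u))\ge b$. By \eqref{local}, the matrices $Y+s(T-Y)$, $0\le s\le1$, are nonsingular on $\partial\Omega$. Hence $\det T$ has exactly $m_i$ zeros in $\Omega$, and $C$ has exactly $m_i$ eigenvalues there. We have just seen that $C+sC'$ has no eigenvalue on $\partial\Omega$. So exactly $m_i$ computed eigenvalues lie in $\Omega$.

In each chart, we group the points that come from computed eigenvalues with $|u|\le3/4$. We keep the groups that contain a point with $|u|\le0.6$. A kept group belongs to an eigenvalue $\lambda_i$ with $|u_i|\le0.7$, so its size is $m_i$. Every $\lambda_i$ in the closed unit disc has $|u_i|<1/2$ in some chart, and so gives a kept group. Any member of that group provides $z_i$ and $x_i$. $\Box$

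\section{The algorithm for structured eigenproblems}\label{alg}

The function below combines the three steps. The group $G$ is given as a list of its elements. The entries of $P$ and of the unitary matrices in this list are read to $\mathcal O(\log(N/(\delta\theta)))$ binary places. The classification of the generic spectrum of $\cS$ is not needed: the algorithm finds $r$ and the $m_i$ by itself.

\begin{code}
{\bf function structured$\_$eig}\\
{\bf Input:} $G$, $P\in\cS$ with $\|P\|\le1$, $\delta,\theta\in(0,1/2]$\\
{\bf Output:} triples $(t_i,m_i,x_i)$, $1\le i\le r$\\
\> $\rho=2^{-18}\delta\theta N^{-11}$; $\gamma=\rho/(4Nk)$; $\tau=\delta\rho\gamma/(1000Nk^2)$;\\
\> draw $X$ as in Proposition \ref{generic}; $Q=P+\Pi X$;\\
\> compute $(z_i,m_i,x_i)$, $1\le i\le r$, as in Proposition \ref{fast};\\
\> $(t_1,\dots,t_r)=$ {\bf symmetrize}$(z_1,\dots,z_r,\tau)$;
\end{code}

\begin{theorem}\label{main}
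Let $G$ be a finite group of symmetries whose class $\cS$ contains a regular polynomial. Let $P\in\cS$ with $\|P\|\le1$, and let $\delta,\theta\in(0,1/2]$. For every fixed $\eta\in(0,1]$, the function {\bf structured$\_$eig} can be executed with polylogarithmic precision in
\[
\mathcal O\bigl(|G|\,n^{\omega+\eta}\,k\;\mathrm{polylog}(nk/(\delta\theta))\bigr)
\]
bit operations. With probability at least $1-\theta$, there is a regular $\widehat P\in\cS$ such that:
\begin{enumerate}
\item[(i)] $\|\widehat P-P\|\le\delta$;
\item[(ii)] the distinct eigenvalues of $\widehat P$ are exactly $t_1,\dots,t_r$, with algebraic multiplicities $m_1,\dots,m_r$;
\item[(iii)] for every $i$, the sine of the angle between $x_i$ and $\ker\widehat P[t_i]$ is at most $\delta$.
\end{enumerate}
\end{theorem}
\emph{Proof.} Forming $\Pi X$ takes $\mathcal O(|G|k)$ matrix products. Proposition \ref{fast} needs $Q$ only to $\mathcal O(\log(1/\tau))$ bits, and $\log(1/\tau)=\mathcal O(\log(N/(\delta\theta)))$. The cost of {\bf symmetrize} is nearly linear in $N$. This proves the cost bound, which we enforce in the event of failure by stopping the computation.

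With probability at least $1-\theta$, the polynomial $Q$ is $\rho$-generic and the computation of Proposition \ref{fast} succeeds. Lemma \ref{sym} then gives $\widehat P$ with (i) and (ii), and with $\|\widehat P-Q\|\le12Nk\tau\le\rho/2$.

For (iii), normalize $\|x_i\|=1$. Since $d(z_i,t_i)\le4\tau$, the bounds \eqref{lip} give
\[
\|\widehat P[t_i]x_i\|\le\tau+8k^2\tau+12(k+1)Nk\tau\le33Nk^2\tau.
\]
The polynomial $\widehat P$ is $\rho/2$-generic. By Proposition \ref{shatter}(iv), the nonzero singular values of $\widehat P[t_i]$ are at least $\rho\gamma/(8\pi)$. The distance from $x_i$ to the kernel is therefore at most $264\pi Nk^2\tau/(\rho\gamma)\le\delta$. $\Box$

\medskip
With conventional matrix multiplication, the factor $n^{\omega+\eta}$ becomes $n^3$. The input $P$ may be defective or even singular; in the latter case the output is the spectrum of a nearby regular polynomial. We end the section with the two settings of \cite{GN}.

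\begin{remark}
\rm For real or complex T-palindromic polynomials, of even or odd degree, we have $r=N$. To see this, take the direct sum of the blocks
\[
\begin{pmatrix}0&z^k-a\\1-az^k&0\end{pmatrix},\qquad a=2,\dots,\lfloor n/2\rfloor+1,
\]
and of the scalar $z^k+1$ if $n$ is odd. This polynomial is T-palindromic and has $N$ distinct eigenvalues. The algorithm therefore returns $nk$ simple eigenvalues, each with its eigenvector, whatever the Jordan structure of $P$ at $\pm1$. If $n$ and $k$ are both odd, the forced eigenvalue $-1$ is returned exactly. In the real case, the points returned on the unit circle are exactly the unimodular eigenvalues of the real T-palindromic polynomial $\widehat P$.
\end{remark}

\begin{remark}
\rm Let $M(y)=\sum_{j=0}^hM_j\phi_j(y)$ be expressed in the Dickson basis, defined by $\phi_j(z+1/z)=z^j+z^{-j}$. Up to scaling, this is the Chebyshev basis. The map $M\mapsto z^hM(z+1/z)$ is a bijection onto the purely palindromic polynomials with $k=2h$. The coefficients of the image are $M_h,\dots,M_1,2M_0,M_1,\dots,M_h$. Theorem \ref{main} therefore solves the eigenproblem of $M$ at the same cost, with a small backward error \emph{on the Dickson coefficients}. The eigenvalues are $t_i+1/t_i$, one for each pair $\{t_i,1/t_i\}$, and the multiplicity is halved if $t_i=\pm1$. By enlarging $G$, the coefficients can also be kept real, symmetric, Hermitian or skew-Hamiltonian.
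\end{remark}

\section{Conclusions and future work}\label{end}

We have shown that, in every symmetry class containing a regular polynomial, the whole spectrum can be computed with a small structured backward error by a randomized algorithm of nearly linear cost in the degree. The structure is used only in the initial perturbation and in the final rounding. In between, any backward stable solver will do, if it is given enough digits.

The following questions remain open.
\begin{enumerate}
\item Theorem \ref{transfer} asks for three times the digits of the target accuracy, plus a multiple of $\log N$ that is surely too large. A sharp bound would tell whether the reduction is useful in double or quadruple precision.
\item Our backward error is normwise. A coefficientwise version has to deal with classes in which a dominant coefficient is forced to be singular, such as the T-even polynomials of odd size.
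\item We do not treat classes without regular elements, or structures such as bandedness that are not defined by a finite group of symmetries. Lemma \ref{kane} still applies to any linear structure, but Lemma \ref{interp} and Proposition \ref{move} use the group.
\item It would be interesting to choose the structured perturbation deterministically, as is done in \cite{colbrook} for unstructured matrices.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{ahlfors} L. V. Ahlfors, Conformal Invariants, McGraw-Hill, 1973.

\bibitem{AMRVW} J. Aurentz, T. Mach, L. Robol, R. Vandebril, D. S. Watkins, Fast and backward stable computation of eigenvalues and eigenvectors of matrix polynomials, Math. Comp. 88 (2019) 313--347.

\bibitem{BGKS} J. Banks, J. Garza-Vargas, A. Kulkarni, N. Srivastava, Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time, Found. Comput. Math. 23 (2023) 1959--2047; arXiv:1912.08805.

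\bibitem{BGKSreal} J. Banks, J. Garza-Vargas, A. Kulkarni, N. Srivastava, Overlaps, eigenvalue gaps, and pseudospectrum under real Ginibre and absolutely continuous perturbations, preprint, 2020.

\bibitem{BM} D. A. Bini, B. Meini, Generalization of the Brauer theorem to matrix polynomials and matrix Laurent series, Oper. Theory Adv. Appl. 259, Birkh\"auser, 2017.

\bibitem{BN} D. A. Bini, V. Noferini, Solving polynomial eigenvalue problems by means of the Ehrlich-Aberth method, Linear Algebra Appl. 439 (2013) 1130--1149.

\bibitem{bunch} J. R. Bunch, The weak and strong stability of algorithms in numerical linear algebra, Linear Algebra Appl. 88/89 (1987) 49--66.

\bibitem{BCL} P. B\"urgisser, F. Cucker, M. Lotz, The probability that a slightly perturbed numerical analysis problem is difficult, Math. Comp. 77 (2008) 1559--1583.

\bibitem{colbrook} M. J. Colbrook, Deterministic regularisation of the nonsymmetric eigenproblem, arXiv:2611.28614, 2026.

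\bibitem{demmel} J. Demmel, On condition numbers and the distance to the nearest ill-posed problem, Numer. Math. 51 (1987) 251--289.

\bibitem{DDH} J. Demmel, I. Dumitriu, O. Holtz, Fast linear algebra is stable, Numer. Math. 108 (2007) 59--91.

\bibitem{DDHK} J. Demmel, I. Dumitriu, O. Holtz, R. Kleinberg, Fast matrix multiplication is stable, Numer. Math. 106 (2007) 199--224.

\bibitem{DDS} J. Demmel, I. Dumitriu, R. Schneider, Generalized pseudospectral shattering and inverse-free matrix pencil diagonalization, Found. Comput. Math., 2024.

\bibitem{DDSdef} J. Demmel, I. Dumitriu, R. Schneider, Structured divide-and-conquer for the definite generalized eigenvalue problem, preprint, 2025.

\bibitem{DPV} F. M. Dopico, J. P\'erez, P. Van Dooren, Structured backward error analysis of linearized structured polynomial eigenvalue problems, Math. Comp. 88 (2019) 1189--1228.

\bibitem{ekeland} I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974) 324--353.

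\bibitem{GN} L. Gemignani, V. Noferini, The Ehrlich-Aberth method for palindromic matrix polynomials represented in the Dickson basis, Linear Algebra Appl. 438 (2013) 1645--1666; arXiv:1111.2974.

\bibitem{GLR} I. Gohberg, P. Lancaster, L. Rodman, Matrix Polynomials, Academic Press, 1982.

\bibitem{higham} N. J. Higham, Accuracy and Stability of Numerical Algorithms, 2nd ed., SIAM, 2002.

\bibitem{IM} R. Imbach, G. Moroz, Fast evaluation and root finding for polynomials with floating-point coefficients, arXiv:2302.06244, 2023.

\bibitem{JSS} V. Jain, A. Sah, M. Sawhney, On the real Davies' conjecture, Ann. Probab. 49 (2021) 3011--3031.

\bibitem{kane} D. Kane, A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions, Ann. Probab. 45 (2017) 1612--1679.

\bibitem{KSW} D. Kressner, C. Schr\"oder, D. S. Watkins, Implicit QR algorithms for palindromic and even eigenvalue problems, Numer. Algorithms 51 (2009) 209--238.

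\bibitem{MMMM} D. S. Mackey, N. Mackey, C. Mehl, V. Mehrmann, Structured polynomial eigenvalue problems: good vibrations from good linearizations, SIAM J. Matrix Anal. Appl. 28 (2006) 1029--1051.

\bibitem{anti} D. S. Mackey, N. Mackey, C. Mehl, V. Mehrmann, Numerical methods for palindromic eigenvalue problems: computing the anti-triangular Schur form, Numer. Linear Algebra Appl. 16 (2009) 63--86.

\bibitem{moroz} G. Moroz, New data structure for univariate polynomial approximation and applications to root isolation, numerical multipoint evaluation, and other problems, FOCS 2021; arXiv:2106.02505.

\bibitem{rump} S. M. Rump, Structured perturbations. Part I: Normwise distances, SIAM J. Matrix Anal. Appl. 25 (2003) 1--30.

\bibitem{VDD} P. Van Dooren, P. Dewilde, The eigenstructure of an arbitrary polynomial matrix: computational aspects, Linear Algebra Appl. 50 (1983) 545--579.

\end{thebibliography}

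\end{document}
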